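\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The price of the X-trick: optimal pruning of LRX Cayley graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The X-trick of the CayleyPy project prunes the LRX Cayley graph of $S_n$ by forbidding the transposition whenever the first two entries are in order. We ask how much longer this makes the shortest solutions, and whether another rule that looks at the same two entries can do better. With the X-trick almost every state needs $(7/12+o(1))n^2$ moves. This is 40\% more than without it, and more than the diameter of the unpruned graph. For every $\alpha$ we find the least typical solution length among rules that forbid a fraction $\alpha$ of the transpositions. For $\alpha\le 1/2$ it is an affine image of Razborov's triangle density curve, and for $\alpha>1/2$ almost no state is solvable. At $\alpha=1/2$ the X-trick is optimal and is essentially the only optimal rule. Its prior knowledge of the target cannot be removed: for rules chosen without knowing the target, the best length is $\big((\pi/3-\sqrt3/4)^2/(1-2\alpha)+O(1)\big)n^2$.
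\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Broader context}

A search on a large graph becomes cheaper if some moves are never tried. Classical move pruning removes only redundant move sequences, so a shortest path survives \cite{TK}. Chervov et al.\ \cite{RL} found a more aggressive rule, the \emph{X-trick}, which took their neural beam search on LRX Cayley graphs from about $S_{40}$ to $S_{100}$. They note that the rule can lose optimal paths, particularly for small $n$, and they pose the removal of its prior knowledge as a challenge.

This suggests a question about the graph itself, independent of any network or beam. \emph{If a given fraction of the moves is to be pruned, how much longer must the solutions become, and which rule is best?} We answer it for all rules of the same kind as the X-trick.

\subsection{Present case study: pruned LRX graphs}

Let $n\ge3$. A \emph{state} is an arrangement $s=(s_0,\dots,s_{n-1})$ of the \emph{cards} $0,\dots,n-1$, and the target is $e=(0,\dots,n-1)$. There are three moves:
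\begin{enumerate}
\item the left shift $Ls=(s_1,\dots,s_{n-1},s_0)$;
\item the right shift $R=L^{-1}$;
\item the exchange $Xs=(s_1,s_0,s_2,\dots,s_{n-1})$.
\end{enumerate}

{\bf Rules.} A \emph{rule} is any set $\F$ of ordered pairs of distinct cards. It forbids $X$ at the states with $(s_0,s_1)\in\F$. The X-trick is the rule $\{(a,b):a<b\}$. Let $d_\F(s,s')$ be the least number of permitted moves from $s$ to $s'$, possibly infinite, and put $d_\F(s)=d_\F(s,e)$.

A sequence of rules, one for each $n$, has \emph{density} $\alpha$ if $|\F|/n^2\to\alpha$. Thus $\alpha$ is the limiting fraction of forbidden $X$-moves, and the X-trick has density $1/2$. Random states are uniform, and ``w.h.p.'' means with probability tending to one.

{\bf Block rules.} Cut $0,\dots,n-1$ into intervals, and forbid $(a,b)$ when $a<b$ lie in the same interval. A single interval gives the X-trick.

\subsection{Mathematical contributions}

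{\bf The price of pruning.} For $0<\alpha\le1/2$ let $k=\lfloor 1/(2\alpha)\rfloor$, and let $\beta\in(\frac1{k+1},\frac1k]$ solve $k\beta^2+(1-k\beta)^2=2\alpha$. Put
\[
P(\alpha)=\tfrac16\big(k\beta^3+(1-k\beta)^3\big),\qquad P(0)=0 .
\]

\begin{theorem}\label{thm:price}
Let $\F$ have density $\alpha$ and let $s$ be random. If $\alpha\le1/2$, then w.h.p.
\[
d_\F(s)\ge\Big(\frac5{12}+P(\alpha)-o(1)\Big)n^2 .
\]
Equality holds for the block rule with $k$ intervals of relative length $\beta$ and one of relative length $1-k\beta$ (for the empty rule if $\alpha=0$). If $\alpha>1/2$, then w.h.p.\ $d_\F(s)=\infty$.
\end{theorem}

One has $P(\alpha)\ge\frac23\alpha^2$, with equality at $\alpha=1/(2k)$. Table~\ref{tab} lists some values.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
density $\alpha$ & an optimal rule & typical length$/n^2$ & overhead\\
\hline
$0$ & no pruning & $5/12$ & $0$\\
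$1/8$ & four equal blocks & $41/96$ & $2.5\%$\\
$1/4$ & two equal blocks & $11/24$ & $10\%$\\
$1/2$ & X-trick & $7/12$ & $40\%$\\
\hline
\end{tabular}
\caption{The least typical solution length at a given density.}\label{tab}
\end{table}

{\bf Uniqueness of the X-trick.} At density $1/2$ the only freedom is the choice of the card regarded as smallest.

\begin{theorem}\label{thm:unique}
Let $\F$ have density $1/2$, and suppose that $d_\F(s)\le(7/12+o(1))n^2$ with probability bounded away from zero. Then for some $r=r(n)$ the rule $\F$ differs in $o(n^2)$ pairs from
$\{(a,b):(a-r)\bmod n<(b-r)\bmod n\}$.
\end{theorem}

{\bf Zero prior knowledge.} To model a rule that knows nothing about the target, we draw the target at random after the rule is fixed. Let $\kappa=(\pi/3-\sqrt3/4)^2=0.377\ldots$

\begin{theorem}\label{thm:blind}
Let $\F$ have density $\alpha<1/2$ and let $s,s'$ be independent random states. Then w.h.p.
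\[
d_\F(s,s')\ge\Big(\frac{\kappa}{1-2\alpha}-1\Big)n^2 .
\]
Some rule of density $\alpha$ has $d_\F(s,s')\le(\frac{\kappa}{1-2\alpha}+4)n^2$ for all $s,s'$ and all large $n$. For every rule of density $1/2$, $d_\F(s,s')/n^2\to\infty$ in probability.
\end{theorem}

{\bf The longest element hides the price.} Proposition~\ref{prop:X} gives the X-trick distance of every state up to $O(n)$. On the conjecturally longest element $\ell_n$, which is the benchmark of \cite{RL}, the X-trick loses only $O(n)$ moves. On a typical state it loses about $n^2/6$.

\subsection{Review: circular sorting, forbidden swaps and triangles}

{\bf LRX graphs and circular sorting.} The LRX diameter is at most $n(n-1)/2+3n$ \cite{RL} and at least $n(n-1)/2$ \cite{Ant}. When shifts are free it is $\lfloor (n-1)^2/4\rfloor$ \cite{Zub,AAR}. Adin, Bagno and Roichman \cite{ABR} study the least inversion number among the cyclic shifts of a permutation, and a related statistic appears in Proposition~\ref{prop:X}. Counting circular swaps by lifting positions to the integers is due to Jerrum \cite{Jer}. Our routing of the shifts follows the idea of Karp's elevator algorithm \cite[\S5.4.8]{Knu}.

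{\bf Forbidden swaps.} Swaps on a cycle with symmetric prohibitions define friends-and-strangers graphs. Their components are described in \cite{DK} and their diameters are studied in \cite{Jeo}. Our rules are directed and we optimize over all of them. We know of no earlier work on this extremal problem.

{\bf Triangles.} The curve $P$ comes from Razborov's theorem \cite{Raz}, through a count of triples in the style of Goodman \cite{Goo}. A curve of the same shape bounds the joint range of Kendall's $\tau$ and Spearman's $\rho$ \cite{SPT}, sharpening the inequality of Durbin and Stuart \cite{DS}. Proposition~\ref{prop:triples} can be viewed as a relative of that inequality for directed graphs on a circle.

\section{Lifts and pathfinding on pruned graphs}

\subsection{Setup}

A \emph{lift} of $s$ is a vector $x\in\mathbb Z^n$, indexed by cards, such that $x_{s_i}\equiv p+i\pmod n$ for some integer $p$ and all $i$. Write $\{\cdot\}$ for the fractional part. For $a\ne b$ and $\eps\in\mathbb R^n$ put
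\[
g_{ab}=\Big\{\frac{b-a}n\Big\},\qquad
u_{ab}=\Big\{\frac{s^{-1}(b)-s^{-1}(a)}n\Big\},\qquad
t_{ab}(\eps)=g_{ab}+\eps_b-\eps_a .
\]
So $g_{ab}$ and $u_{ab}$ are the cyclic gaps from $a$ to $b$ in the target and in $s$, and $t_{ab}+t_{ba}=1$. A lift has \emph{displacements} $\delta_a=(x_a-a)/n$ and \emph{crossing numbers}
\begin{equation}\label{eq:c}
c_{ab}=\Big\lfloor\frac{x_b-x_a}n\Big\rfloor-\Big\lfloor\frac{b-a}n\Big\rfloor=t_{ab}(\delta)-u_{ab}=-c_{ba}.
\end{equation}
It is \emph{admissible} if $c_{ab}\le0$ for all $(a,b)\in\F$. Its \emph{cost} is
\[
C(x)=\sum_{a<b}|c_{ab}|+n\sum_a|\delta_a| .
\]
The first sum will count exchanges and the second shifts. Let $C_\F(s)$ be the least cost of an admissible lift, or $\infty$ if there is none.

\begin{proposition}\label{prop:lift}
For every rule and every state,
\[
(1-1/n)\,C_\F(s)-2n\le d_\F(s)\le C_\F(s)+2n .
\]
\end{proposition}

\begin{proof}
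The moves act on pairs $(x,p)$. The shifts $L,R$ change $p$ by $+1,-1$. The exchange adds $1$ to $x_{s_0}$ and subtracts $1$ from $x_{s_1}$. It lowers $c_{s_0s_1}$ by one and leaves the crossing numbers of all other unordered pairs unchanged.

Define $\sigma_p(v)=v-\lceil (v-p)/n\rceil$. This function is nondecreasing and satisfies $\sigma_p(v+n)=\sigma_p(v)+n-1$. For $v<v'$, we have $\sigma_p(v)=\sigma_p(v')$ exactly when $v\equiv p\pmod n$ and $v'=v+1$. Put $\xi_a=\sigma_p(x_a)$. Then $X$ changes no $\xi_a$, while $L$ only raises $\xi_{s_1}$ by one and $R$ only lowers $\xi_{s_0}$ by one.

{\bf Lower bound.} Run a permitted path from $s$ to $e$ backwards, starting with $x_a=a$ and $p=0$. This gives a pair $(x,p)$ for $s$. Its $c_{ab}$ is the number of exchanges made at $(a,b)$ minus the number made at $(b,a)$. So $x$ is admissible, and the path has at least $\sum_{a<b}|c_{ab}|$ exchanges and at least $\sum_a|\sigma_p(x_a)-\sigma_0(a)|$ shifts.

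Write $p=q(n-1)+r$ with $0\le r<n-1$. The lift $x'_a=x_a+q$ has the same crossing numbers, and $\sigma_p(x_a)=\sigma_r(x'_a)$. Since $|\sigma_r(x'_a)-\sigma_0(a)|\ge(1-1/n)|x'_a-a|-2$, the bound follows.

{\bf Upper bound.} Given an admissible lift, choose $p\in[0,n)$ and run Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Solving a state along a lift}\label{alg}
\begin{algorithmic}[1]
\FOR{$j=0$ to $n-2$}
\STATE throughout this phase, $\rho_a$ denotes $\sigma_j(a)-\xi_a$
\LOOP
\STATE if $c_{s_0s_1}>0$, apply $X$
\STATE if $\rho_{s_1}>0$, apply $L$; else if $\rho_{s_0}<0$, apply $R$; else end phase $j$
\ENDLOOP
\ENDFOR
\STATE apply $L$ twice
\end{algorithmic}
\end{algorithm}

Each exchange moves a positive crossing number towards zero. So all exchanges are permitted, and there are at most $\sum_{a<b}|c_{ab}|$ of them. Each shift in line 5 lowers $\sum_a|\rho_a|$ by one and does not alter a $\rho_a$ that is zero. Initially $\sum_a|\rho_a|\le\sum_a|x_a-a|+n$. Passing from phase $j$ to phase $j+1$ changes only $\rho_{j+1}$, by one. Hence at most $C(x)+2n$ moves are made.

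It remains to identify the final state. After line 4 write $x_{s_0}=p+in$ and $x_{s_1}=p+1+i'n$, and put $v=s_0-in$, $v'=s_1-i'n$. Then $0\ge c_{s_0s_1}=-\lfloor(v'-v)/n\rfloor$, so $v<v'$ and
\[
\rho_{s_0}=\sigma_j(v)-p\le\sigma_j(v')-p=\rho_{s_1}.
\]
When phase $j$ ends, both sides are therefore zero, which forces $(s_0,s_1)=(j,j+1)$. By induction $\rho_0=\dots=\rho_{j+1}=0$ at that moment. After the last phase $\xi=(0,1,\dots,n-2,n-2)$. Since $\xi_{s_i}\equiv\xi_{s_1}+i-1\pmod{n-1}$ for $i\ge1$, the state is $(n-2,n-1,0,\dots,n-3)$, and two left shifts give $e$.
\end{proof}

\subsection{Tools}

We use three published results.

{\bf Concentration} (Maurey \cite{Mau}). Let $f$ be a function of a uniform permutation of at most $n$ letters that changes by at most $D$ when two entries are swapped. Then $|f-\E f|\le Dn^{3/5}$ except with probability $e^{-\Omega(n^{1/5})}$. Applying this twice handles functions of two independent permutations.

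{\bf Minimax} (Sion \cite{Sio}). Let $\mathcal Z$ be a compact convex set in a Euclidean space, and let $\Lambda$ be continuous on $\mathcal Z\times\mathbb R^n$, concave in the first argument and convex in the second. Then $\max_{\mathcal Z}\inf_{\mathbb R^n}\Lambda=\inf_{\mathbb R^n}\max_{\mathcal Z}\Lambda$.

{\bf Triangles} (Razborov \cite{Raz}). Let $\alpha,k,\beta$ be as in the definition of $P$. Up to $o(n^3)$, a graph with $n$ vertices and $(1/2-\alpha+o(1))n^2$ edges has at least as many triangles as the complete multipartite graph with $k$ parts of size $\beta n$ and one of size $(1-k\beta)n$.

\section{Analysis and results}

\subsection{The X-trick and the longest element}

With the X-trick, it is nearly optimal to cut the circle once and sort on a line.

\begin{proposition}\label{prop:X}
For the X-trick, uniformly in $s$,
\[
d_\F(s)=\min_{j,r\in\mathbb Z}\Big(\operatorname{inv}(L^js)+\sum_i\big|(L^js)_i-i-r\big|\Big)+O(n).
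\]
\end{proposition}

\begin{proof}
The expressions being minimized are the costs of the lifts with all entries in one window $[r,r+n)$. These lifts are admissible, and the minimum is $O(n^2)$. By Proposition~\ref{prop:lift} it suffices to show that no admissible lift $x$ is cheaper.

Since $c_{ab}\le0$ for all $a<b$, formula \eqref{eq:c} gives
\[
C(x)=\sum_{a<b}(u_{ab}-g_{ab})+\sum_a\phi_a(x_a),\qquad
\phi_a(v)=|v-a|+\frac{(n-1-2a)(v-a)}n .
\]
The difference $\phi_a(v+n)-\phi_a(v)$ is nondecreasing in $v$, and equals $2v+2n-4a-1$ for $a-n\le v\le a$. So within a residue class, $\phi_a$ is least in the window starting at $v_a=2a+1-n$ and increases away from it.

Admissibility says that $x_a$ lies in the window starting at $m_a=\min_{b\le a}x_b$. As $m_a$ is nonincreasing and $v_a$ is increasing, the closed intervals with endpoints $m_a,v_a$ meet pairwise. They therefore share an integer $r$. Replacing every $x_a$ by its representative in $[r,r+n)$ increases no $\phi_a(x_a)$.
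\end{proof}

One shift of $\ell_n=(1,0,n-1,\dots,2)$ consists of two reversed halves. For it, with $r=0$, both terms are $n^2/4+O(n)$. The unpruned distance of $\ell_n$ is already at least $n^2/2-n-1$ \cite{RL}, so the X-trick loses only $O(n)$ moves on this state.

\subsection{Lower bound on the typical distance}

The rule is arbitrary, and the lift is chosen after the state has been seen. We first replace the random choice of a lift by a deterministic convex problem, and then bound that problem by counting triples of cards. Let
\begin{equation}\label{eq:psi}
\psi(t)=\max_{|z|\le1}\Big(zt+\frac{1-z^2}4\Big)=
\begin{cases}\frac14+t^2,&|t|\le\frac12,\\ |t|,&|t|\ge\frac12.\end{cases}
\end{equation}
With $t^\pm=\max(\pm t,0)$, define
\[
J(\eps)=\sum_{a<b}\psi\big(t_{ab}(\eps)-\tfrac12\big)+n\sum_a\psi(\eps_a)+2\sum_{(a,b)\in\F}t_{ab}(\eps)^+ .
\]
Note that $\inf J\le J(0)\le2n^2$.

\begin{proposition}\label{prop:convex}
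Uniformly over all rules, w.h.p.\ $d_\F(s)\ge\inf J-O(n^{9/5})$.
\end{proposition}

\begin{proof}
By \eqref{eq:psi}, $J(\eps)$ is the maximum of
\begin{align*}
\Lambda(\eps)={}&\sum_{a<b}\Big(z_{ab}\big(t_{ab}(\eps)-\tfrac12\big)+\frac{1-z_{ab}^2}4\Big)
+\sum_{(a,b)\in\F}\lambda_{ab}t_{ab}(\eps)\\
&+n\sum_a\Big(z_a\eps_a+\frac{1-z_a^2}4\Big)
\end{align*}
over $z_{ab},z_a\in[-1,1]$ and $\lambda_{ab}\in[0,2]$. By minimax we can fix these coefficients, depending only on $\F$, so that $\Lambda(\eps)\ge\inf J$ for every $\eps$.

By Proposition~\ref{prop:lift} it is enough to show that w.h.p.\ every admissible lift of cost at most $2n^2$ satisfies $C(x)\ge\Lambda(\delta)-O(n^{9/5})$. Such lifts have $\sum_a|\delta_a|\le2n$.

{\bf Exchanges.} Let $\eta=n^{-1/5}$. For $a<b$ put $\zeta_{ab}=1$ if $u_{ab}<(1+z_{ab})/2$, and $\zeta_{ab}=-1$ otherwise. For $(a,b)\in\F$ put $\nu_{ab}=\lambda_{ab}\eta^{-1}\mathbf 1[u_{ab}<\eta]$. Admissibility and \eqref{eq:c} give
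\begin{equation}\label{eq:AB}
\sum_{a<b}|c_{ab}|\ge\sum_{a<b}\zeta_{ab}c_{ab}+\sum_{(a,b)\in\F}\nu_{ab}c_{ab}=A+\sum_aB_a\delta_a ,
\end{equation}
where $A$ and the $B_a$ depend on $s$ but not on the lift.

Swapping two cards changes $A$ by $O(n/\eta)$. The coefficient $B_a$ depends only on the positions of the other cards relative to $a$. These form a uniform permutation, and swapping two of them changes $B_a$ by $O(1/\eta)$. So w.h.p.\ $A=\E A+O(n^{9/5})$ and $B_a=\E B_a+O(n^{4/5})$ for all $a$.

Each $u_{ab}$ is uniform on $\{1/n,\dots,(n-1)/n\}$. Up to errors $O(1/(n\eta))$,
\begin{gather*}
\E\zeta_{ab}=z_{ab},\qquad \E\big[\zeta_{ab}(\tfrac12-u_{ab})\big]=\frac{1-z_{ab}^2}4,\\
\E\nu_{ab}=\lambda_{ab},\qquad \E[\nu_{ab}u_{ab}]=\frac{\lambda_{ab}\eta}2 .
\end{gather*}
Hence, for all the lifts in question at once, the right side of \eqref{eq:AB} equals the first line of $\Lambda(\delta)$ up to $O(n^{9/5})$.

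{\bf Shifts.} For $|z|\le1$ and real $v$ we have $|v|-zv\ge h_z(\{v\})$, where
\[
h_z(v)=\min\big((1-z)v,(1+z)(1-v)\big),\qquad\int_0^1h_z=\frac{1-z^2}4 .
\]
Here $\{\delta_a\}=\{(s^{-1}(a)+p-a)/n\}$, and only $p\bmod n$ matters. By concentration and a union bound over these $n$ values, w.h.p.\ every lift has
\[
\sum_ah_{z_a}(\{\delta_a\})\ge\sum_a\frac{1-z_a^2}4-O(n^{3/5}).
\]
So $n\sum_a|\delta_a|$ is at least the second line of $\Lambda(\delta)$ minus $O(n^{8/5})$.
\end{proof}

{\bf Weights of triples.} Let $G$ be a set of ordered pairs of distinct cards, called arcs, and put $\chi_{ab}=\mathbf 1_G(a,b)-\mathbf 1_G(b,a)$. In a triple $a_1<a_2<a_3$, call $(a_1,a_2),(a_2,a_3),(a_3,a_1)$ \emph{forward} and their reverses \emph{backward}. Let $\chi_1,\chi_2,\chi_3$ be the values of $\chi$ on the forward pairs, and let $l$ be the number of backward pairs in $G$. The weight of the triple is
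\[
w=2l+\chi_1\chi_2+\chi_2\chi_3+\chi_3\chi_1 .
\]
If $l=0$ and the triple has $m$ arcs, then $w=\binom m2$. If $l\ge1$, then $w\ge2l-1$, because the multilinear part is at least $-1$ on $[-1,1]^3$. Thus
\begin{equation}\label{eq:w}
w\ge0\text{ always, and }w\ge1\text{ if the triple contains at least two arcs.}
\end{equation}

\begin{proposition}\label{prop:triples}
Let $\eps\in\mathbb R^n$ and $G=\F\cup\{(a,b):t_{ab}(\eps)\le0\}$. Then, with an absolute implied constant,
\[
J(\eps)\ge\frac5{12}n^2+\frac1n\sum_{\text{triples}}w-O(n).
\]
\end{proposition}

\begin{proof}
Write $t_{ab}=t_{ab}(\eps)$. Put $y_a=\frac1n\sum_b\chi_{ab}$, so that $|y_a|\le1$ and $\sum_ay_a=0$. Let
\[
Q=n\sum_a\Big(y_a\eps_a-\frac{y_a^2}4\Big)=\sum_{(a,b)\in G}(g_{ab}-t_{ab})-\frac n4\sum_ay_a^2 .
\]
Taking $z=y_a$ in \eqref{eq:psi} gives
\begin{equation}\label{eq:shifts}
n\sum_a\psi(\eps_a)\ge\frac{n^2}4+Q .
\end{equation}

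For the first sum in $J$ we use, for $|z|\le3$ and all real $t$,
\[
\psi(t-\tfrac12)+2t^-+2(1-t)^-\ge z(t-\tfrac12)+\frac{1-z^2}4 .
\]
On $[0,1]$ this says $(t-\frac12-\frac z2)^2\ge0$, and outside $[0,1]$ the left side grows with slope of absolute value $3$. Put $\bar g_{ab}=g_{ab}-\frac12$, apply the inequality with $t=t_{ab}$ and $z=2\bar g_{ab}+y_b-y_a$, and sum over $a<b$. The array $\bar g$ is antisymmetric with zero row sums, so for every $f\in\mathbb R^n$
\begin{equation}\label{eq:orth}
\sum_{a<b}\bar g_{ab}(f_b-f_a)=0 .
\end{equation}
Also $\sum_{a<b}(y_b-y_a)(f_b-f_a)=n\sum_ay_af_a$. Every pair with $t_{ab}<0$ lies in $G$, so we obtain
\begin{equation}\label{eq:exch}
\sum_{a<b}\psi(t_{ab}-\tfrac12)+2\sum_Gt_{ab}^-\ge\sum_{a<b}\big(\tfrac14+\bar g_{ab}^2\big)+Q=\frac{n^2}6+Q+O(n).
\end{equation}

Add \eqref{eq:shifts} and \eqref{eq:exch}. The terms $2\sum_Gt^-_{ab}$ cancel, and $\sum_Gt^+_{ab}=\sum_\F t^+_{ab}$. This leaves
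\[
J(\eps)\ge\frac5{12}n^2+2\sum_Gg_{ab}-\frac n2\sum_ay_a^2-O(n).
\]
An arc $(a,b)$ is backward in exactly $ng_{ab}-1$ triples, so $2\sum_Gg_{ab}\ge\frac1n\sum 2l$. Expanding the squares gives
\[
-\frac n2\sum_ay_a^2=\frac1n\sum_{\text{triples}}(\chi_1\chi_2+\chi_2\chi_3+\chi_3\chi_1)+O(n).\qedhere
\]
\end{proof}

Let $T(\F)$ count the triples of cards containing at least two pairs of $\F$. The last two propositions and \eqref{eq:w} show that for every rule, w.h.p.
\begin{equation}\label{eq:main}
d_\F(s)\ge\frac5{12}n^2+\frac{T(\F)}n-O(n^{9/5}).
\end{equation}

\begin{proposition}\label{prop:double}
If at least $n^{7/4}$ unordered pairs are forbidden in both orders, then w.h.p.\ $d_\F(s)=\infty$.
\end{proposition}

\begin{proof}
A graph with no $4$-cycle has $O(n^{3/2})$ edges. So we can greedily find $\Omega(n^{3/4})$ vertex-disjoint $4$-cycles of such pairs. An admissible lift has $c_{ab}=0$ on their edges, and by \eqref{eq:c} this forces $\sum u_{ab}=\sum g_{ab}$ around each cycle. The left side equals $1,2,3$ with probabilities $\frac16,\frac23,\frac16$. It depends only on the relative order of the four cards, so disjoint cycles are independent. An admissible lift therefore exists with probability at most $(2/3)^{\Omega(n^{3/4})}$.
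\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:price}]
At least $|\F|-\binom n2$ pairs are forbidden in both orders, so Proposition~\ref{prop:double} settles $\alpha>1/2$. The case $\alpha=0$ follows from \eqref{eq:main}.

Otherwise, by the same proposition, we may assume that the undirected graph underlying $\F$ has $m=(\alpha+o(1))n^2$ edges. Let $N_i$ count its triples with $i$ edges. From $N_1+2N_2+3N_3=m(n-2)$ we get
\[
T(\F)\ge\tfrac12N_2+N_3=\tfrac12\Big(m(n-2)-\binom n3+N_0\Big).
\]
Here $N_0$ counts triangles in the complement. By Razborov's theorem the right side is minimized, up to $o(n^3)$, by the disjoint union of $k$ cliques of size $\beta n$ and one of size $(1-k\beta)n$. That graph has $N_2=0$ and $N_3=(P(\alpha)+o(1))n^3$. Now apply \eqref{eq:main}.
\end{proof}

\subsection{Upper bound and the block rules}

Every block rule attains \eqref{eq:main}. The next statement completes the proof of Theorem~\ref{thm:price}, since blocks of sizes $\beta_in$ give $|\F|=\frac12\sum_i\beta_i^2n^2+O(n)$.

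\begin{proposition}
For the block rule with intervals of sizes $\beta_in$, w.h.p.
\[
d_\F(s)\le\Big(\frac5{12}+\frac16\sum_i\beta_i^3\Big)n^2+O(n^{8/5}).
\]
\end{proposition}

\begin{proof}
Let $\mu_a$ be the midpoint of the block containing $a$. Choose $x_a\equiv s^{-1}(a)\pmod n$ in $[\mu_a-n/2,\mu_a+n/2)$. Within a block $x_b-x_a<n$, so this lift is admissible.

Put $\eps_a=(\mu_a-a)/n$. Then $|\eps_a|\le\frac12$, $\sum_a\eps_a=0$, and $\E|\delta_a|=\frac14+\eps_a^2+O(1/n)$. For $a<b$ we have $t=t_{ab}(\eps)=(\mu_b-\mu_a)/n\in[0,1]$. The number $|c_{ab}|$ is the indicator that $x_b-x_a\notin[0,n)$, so
\[
\E|c_{ab}|=\frac{(1-t)^2+t^2}2+O(1/n)=\tfrac14+(\bar g_{ab}+\eps_b-\eps_a)^2+O(1/n).
\]
Summing and using \eqref{eq:orth},
\[
\E C(x)=\frac5{12}n^2+2n\sum_a\eps_a^2+O(n)=\Big(\frac5{12}+\frac16\sum_i\beta_i^3\Big)n^2+O(n).
\]
Swapping two cards changes $C(x)$ by $O(n)$. Concentration and Proposition~\ref{prop:lift} finish the proof.
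\end{proof}

\subsection{Uniqueness of the X-trick}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
By Propositions~\ref{prop:convex} and~\ref{prop:triples}, some $G\supseteq\F$ has $\sum w\le\binom n3+o(n^3)$. By Proposition~\ref{prop:double} and the density assumption, all but $o(n^2)$ unordered pairs are forbidden in exactly one order. Call a triple \emph{good} if $\F$ is a tournament on it and $w=1$. Weights are integers, so \eqref{eq:w} shows that all but $o(n^3)$ triples are good.

In a good triple every side carries an arc of $G$. Then $l=0$ or $l\ge2$ would give $w\ge3$, and so would $l=1$ with both arcs on one side. Hence $G$ agrees with $\F$ on the triple and has two forward arcs and one backward arc. This means that $\F$ orders the triple linearly, by a cyclic shift of its natural order.

Fix $\theta\in(0,1)$ and choose $m$ with $m(1-\theta)^{m-1}<1/2$. Sample $m$ cards independently. W.h.p.\ they are distinct, all their triples are good, and each lies in at most $\theta n^2$ triples that are not good. In that case $\F$ orders the sample linearly, and its first card has arcs to all the others. The probability that a sampled card of out-degree below $(1-\theta)n$ has arcs to all the others is less than $1/2$.

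So for large $n$ some card $r$ has out-degree at least $(1-\theta)n$ and lies in at most $\theta n^2$ triples that are not good. Whenever $(r,a),(r,b)\in\F$ and $\{r,a,b\}$ is good, we have $(a,b)\in\F$ if and only if $(a-r)\bmod n<(b-r)\bmod n$. This covers all but $O(\theta n^2)$ pairs, and $\theta$ is arbitrary.
\end{proof}

\subsection{Pruning with zero prior knowledge}

After renaming the cards, Proposition~\ref{prop:lift} applies to any target $s'$. Now $g_{ab}$ is the cyclic gap in $s'$ and $\delta_a=(x_a-s'^{-1}(a))/n$. As before, $c_{ab}=g_{ab}-u_{ab}+\delta_b-\delta_a$.

For a real random variable $Y$ with an independent copy $Y'$, put
\[
K(Y)=\E|Y|+\tfrac12\E|Y-Y'| .
\]
For a vector $\eps$, let $K(\eps)$ be this quantity for a uniformly chosen coordinate. Since $|g_{ab}-u_{ab}|<1$, every lift satisfies
\begin{equation}\label{eq:CK}
C(x)\ge\big(K(\delta)-\tfrac12\big)n^2 .
\end{equation}

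\begin{proposition}\label{prop:kappa}
If $Z$ is bounded and has density $f$, then $K(Z)\int f^2\ge\kappa$. Equality is attained for every positive value of $\int f^2$.
\end{proposition}

\begin{proof}
Let $F$ be the distribution function and $\omega(v)=\min(v,1-v)+v(1-v)$. Then $K(Z)\ge\int\omega(F)$, with equality if $0$ is a median. By Cauchy--Schwarz,
\[
\int\omega(F)\int f^2\ge\Big(\int_0^1\sqrt\omega\Big)^2=\Big(2\int_0^{1/2}\sqrt{2v-v^2}\,dv\Big)^2=\kappa .
\]
Equality holds when $F^{-1}(v)$ is any positive multiple of the bounded function $\int_{1/2}^v\omega^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Write $K_0=\kappa/(1-2\alpha)$.

{\bf A deterministic bound.} Fix a small $\theta>0$ and put $M=K_0/\theta^2$. We claim that for large $n$ and all $\eps\in\mathbb R^n$,
\begin{equation}\label{eq:pen}
K(\eps)+\frac M{n^2}\sum_{(a,b)\in\F}(1+\eps_b-\eps_a)^+\ge K_0-\frac{11}{24}.
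\end{equation}
We may assume that the left side is at most $K_0$. Then all but $\theta n^2$ pairs of $\F$ have $\eps_a-\eps_b\ge1-\theta$. For independent random coordinates $Y,Y'$ of $\eps$, it follows that
\[
\mathbb P(|Y-Y'|<1-\theta)\le1-2\alpha+3\theta .
\]
Let $Z=Y+(1-\theta)V$, with $V$ independent and uniform on $[-\frac12,\frac12]$. Its density satisfies $\int f^2\le(1-2\alpha+3\theta)/(1-\theta)$, and $K(Z)\le K(\eps)+K(V)=K(\eps)+\frac5{12}$. Proposition~\ref{prop:kappa} gives \eqref{eq:pen} once $\theta$ is small enough.

By minimax there are weights $\lambda_{ab}\in[0,M]$, independent of $s$ and $s'$, such that for all $\eps$
\begin{equation}\label{eq:dual}
K(\eps)+\frac1{n^2}\sum_{(a,b)\in\F}\lambda_{ab}(1+\eps_b-\eps_a)\ge K_0-\frac{11}{24}.
\end{equation}

{\bf Lower bound.} Let $\eta=n^{-1/10}$ and $\nu_{ab}=\lambda_{ab}\eta^{-2}\mathbf 1[u_{ab}<\eta,\ g_{ab}>1-\eta]$. Every admissible lift satisfies
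\[
0\ge\sum_\F\nu_{ab}c_{ab}\ge\sum_\F\nu_{ab}(1-2\eta+\delta_b-\delta_a).
\]
Since $s$ and $s'$ are independent, $\E\nu_{ab}=\lambda_{ab}+o(1)$ uniformly. We apply concentration as in \eqref{eq:AB}, now with differences $O(n/\eta^2)$ and $O(1/\eta^2)$. W.h.p.\ the constant term on the right is within $O(n^{9/5})$ of its mean, and the coefficient of each $\delta_a$ is within $O(n^{4/5})$ of its mean.

So w.h.p.\ every admissible lift of cost at most $K_0n^2$ has $\sum_\F\lambda_{ab}(1+\delta_b-\delta_a)\le o(n^2)$. By \eqref{eq:dual} and \eqref{eq:CK}, its cost is at least $(K_0-\frac{23}{24}-o(1))n^2$. Proposition~\ref{prop:lift} gives the stated bound. A rule of density $1/2$ contains rules of every smaller density, which proves the last assertion.

{\bf Upper bound.} Take $Z$ extremal in Proposition~\ref{prop:kappa} with $\int f^2=1-2\alpha$, so that $K(Z)=K_0$. Give the cards bounded integer levels $h_a$ whose empirical law tends to that of $\lfloor Z\rfloor$. Forbid $(a,b)$ when $h_a>h_b$. By Cauchy--Schwarz $\sum_j\mathbb P(\lfloor Z\rfloor=j)^2\le\int f^2$, so this rule has density at least $\alpha$. Deleting pairs makes the density exactly $\alpha$.

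For any $s,s'$ take $x_a=s^{-1}(a)+nh_a$. Then $|\delta_a-h_a|\le1$ and $|c_{ab}-(h_b-h_a)|\le1$. So the lift is admissible, and
\[
C(x)\le\big(K(h)+\tfrac32\big)n^2\le(K_0+3+o(1))n^2 .
\]
Proposition~\ref{prop:lift} completes the proof.
\end{proof}

\subsection{Open questions}

{\bf God's number with the X-trick.} Theorem~\ref{thm:price} concerns typical states, and we have not determined the worst case. Averaged over $j$, with $r=0$, each of the two terms in Proposition~\ref{prop:X} is at most $n^2/3$; for the first term this is \cite[Proposition 4.2]{ABR}. So the largest distance to $e$ lies between $(7/12-o(1))n^2$ and $2n^2/3+O(n)$.

{\bf Block rules in beam search.} Two equal blocks keep half of the pruning of the X-trick at a quarter of its price. Our theorems describe the shortest permitted paths. Whether a beam of practical width benefits from this trade-off remains to be tested.

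\end{document}
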